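# Weakly Supervised Representation Learning without Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse perturbations are known to identify latent variables when every scene is observed both before and after a constant shift of a few latents. We show that neither the pairs nor the constant shifts are needed. The learner receives one unpaired dataset per perturbation. Each perturbation is an unknown nonlinear map on an unknown block of $d$ dependent latents, and the mixing function is unknown. For almost every smooth latent density, we prove that these datasets determine the effect of each perturbation on almost every individual scene. The reason is that perturbations of disjoint blocks commute, and it suffices for each perturbation to commute with $2d-1$ others. We deduce that $2d+2$ sufficiently diverse one-sparse perturbations identify the latents up to permutation and elementwise maps. In the worst case this count cannot be lowered by more than three. We also treat overlapping blocks without group labels. Finally, with more perturbations and analytic encoders, we show that almost every choice of one-sparse perturbations gives identification for *every* positive analytic latent density.

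## 1 Introduction

Imagine several boxes of photographs of a billiard table. In the first box, the balls lie wherever play left them. In each of the other boxes, someone has moved one ball according to a fixed rule before taking the picture. You do not know the ball or the rule, and no scene was photographed twice. A biologist is in this position, because sequencing a cell destroys it. Is the knowledge that each action was sparse still enough to disentangle the latent factors?

Ahuja, Hartford and Bengio (2022a), henceforth AHB, showed that sparsity can replace distributional assumptions on the latents. Their learner sees the same scene before and after each perturbation, and each perturbation adds a constant vector to the latents. They raised the question of going beyond translations and beyond perturbations that affect all scenes in the same way. Pairing is a further restriction, since it assumes access to counterfactuals that experiments often cannot supply.

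We remove these restrictions together. Many maps carry one given distribution to another, so a single unpaired dataset cannot reveal a perturbation. However, two perturbations of different latents can be applied in either order with the same result. The two orders must predict the same distribution, even though that distribution is never observed. We show that these constraints recover the missing pairs. Our contributions are as follows.

- For almost every latent density, a model that fits the unpaired distributions has the correct counterfactuals if each of its perturbations commutes with $2d-1$ others (Theorem 1). With somewhat more commutation, the counterfactuals solve explicit equations in the logits of a classifier (Proposition 1).
- Unknown nonlinear one-sparse perturbations identify the latents up to permutation and elementwise maps. Two per latent, plus two more, can suffice (Theorem 2).
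- When blocks overlap, we identify the latents up to the intersections of the blocks. The learner is not told which perturbations share a block (Theorem 3).
- For one-sparse perturbations, the genericity can be placed on the perturbations. Identification then holds for every positive analytic density, including Gaussians and their finite mixtures (Theorem 4).

## 2 Related works

Identification from pairs was studied by Locatello et al. (2020) for independent latents, by Ahuja et al. (2022b) for known mechanisms, and by AHB for unknown sparse shifts. Brehmer et al. (2022) and Cao et al. (2026) use pairs generated by causal interventions. All of these arguments compare two views of the same sample. Our use of block intersections follows AHB.

Results for unpaired data place structure elsewhere. Hyvärinen et al. (2019) and Khemakhem et al. (2020) assume conditionally independent latents. Ahuja et al. (2023) use polynomial decoders, Buchholz et al. (2023) use linear Gaussian causal models, and Ng et al. (2025) restrict the noise in the latent mechanisms. Von Kügelgen et al. (2023) and Varıcı et al. (2024) use two hard interventions per node, so that the ratio of two interventional densities depends on a single latent. In our setting, every density ratio typically depends on every latent.

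The closest results concern unpaired latent shifts. Von Kügelgen et al. (2025) treat finitely many shifts of a Gaussian. Saengkyongam et al. (2024) allow analytic densities with nonvanishing characteristic function, but the shift must be linear in an observed action that ranges over an open set. We use finitely many datasets and assume no parametric form for the density or the perturbations.

In counterfactual inference, a unique map between two distributions is usually obtained by requiring it to be triangular or optimal for a transport cost (De Lara and Ganassali, 2025; Ribeiro et al., 2025). These conditions are not preserved by unknown mixing. Alternatively, one observes the same map acting on several distributions (Botvinick-Greenhouse and Yang, 2026; Braun et al., 2026). We observe each map acting on only one. Dance and Bloem-Reddy (2024) use algebraic consistency between transport maps in causal modelling. To our knowledge, commutation has not previously been shown to determine such maps.

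Our genericity lemmas are standard dimension counts in the style of Bulinskaya's lemma (Azaïs and Wschebor, 2009) and Sontag (2002). Our notion of "almost every" follows the prevalence of Hunt et al. (1992).

## 3 Latent identification under unpaired perturbations

**Data generation process.** The latents $Z\in\mathbb R^d$ have a positive smooth density $\rho$. Smooth means $C^\infty$, and "a.e." refers to Lebesgue measure.

**Assumption 1.** The perturbations $T_1,\dots,T_m$ are smooth diffeomorphisms of $\mathbb R^d$, and $T_0=\mathrm{id}$. The points $T_0(z),\dots,T_m(z)$ are distinct for a.e. $z$. The observations are
$$X_k=g(T_k(Z)),\qquad k=0,\dots,m,$$
where $g:\mathbb R^d\to\mathbb R^n$ is Borel and injective. The learner is given only the $m+1$ separate laws of $X_0,\dots,X_m$.

Shifts $T_k(z)=z+\delta_k$ give the model of AHB with its pairing removed. Some densities are then not identifiable from any fixed finite set of shifts (Proposition 2), so we need a notion of a typical density.

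**Definition 1 (Almost every density).** Let $v_0$ be any smooth function with $e^{v_0}$ integrable, and set
$$\rho\propto e^{v},\qquad v(z)=v_0(z)+\sum_{\alpha\in\mathbb N^d}\xi_\alpha\beta_\alpha z^\alpha e^{-|z|^2}.$$
The $\xi_\alpha$ are independent and uniform on $[-1,1]$. The weights $\beta_\alpha>0$ satisfy $\sum_\alpha\beta_\alpha\|z^\alpha e^{-|z|^2}\|_{C^\nu}<\infty$ for every $\nu$. A statement holds for *almost every density* if it holds with probability one for every choice of $v_0$ and of the weights.

Thus any positive smooth density qualifies after an arbitrarily small random change. The exceptional event below may depend on the true perturbations. It does not depend on $g$ or on the learner's choices.

**Learning objective.** The learner chooses an encoder $f$ and invertible guesses $T'_1,\dots,T'_m$ such that
$$f(X_k)\overset{d}{=}T'_k(f(X_0)),\qquad k=1,\dots,m.\tag{1}$$
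Write $\hat z=a(z)$, where $a=f\circ g$. We consider two classes of solutions.

- A solution is *smooth* if $a$ and the guesses are smooth diffeomorphisms of $\mathbb R^d$.
- A solution is *measurable* if $a$ is a Borel injection into some $\mathbb R^{d'}$ and the guesses are Borel bijections of $\mathbb R^{d'}$.

A learner with pairs could enforce the much stronger identity
$$a(T_k(z))=T'_k(a(z)),\qquad k=1,\dots,m.\tag{2}$$
For shifts, (2) is the objective of AHB. It says that encoding a scene, applying a guess and decoding gives the true counterfactual of that scene. Our main result shows that (1) implies (2).

**Theorem 1.** *Suppose Assumption 1 holds. For almost every density, the following are true.*

*(a) Every smooth solution of (1) in which each guess commutes with at least $2d-1$ other guesses satisfies (2) everywhere.*

*(b) Every measurable solution of (1) in which each guess commutes with at least $2d+1$ other guesses satisfies (2) a.e.*

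All proofs are in the Appendix. To see where the information comes from, let $\rho_k$ be the density of $T_k(Z)$ and put $\ell_k=\log(\rho_k/\rho)$. Density ratios are unchanged by injective mixing. The $\ell_k$ are therefore the logits, relative to class $0$, of the optimal classifier of the dataset index under equal class weights.

Write the guesses in the true coordinates as $S_k=a^{-1}\circ T'_k\circ a$, and put $z_k=S_k^{-1}(y)$. If guesses $j$ and $k$ commute, then
$$\ell_j(y)+\ell_k(z_j)=\ell_k(y)+\ell_j(z_k).\tag{3}$$
Both sides are the log density ratio of $S_jS_k(Z)$ to $Z$ at $y$. Each guess contributes one unknown point, and each commuting pair contributes one equation. The difficulty is that the equations can be dependent, as they are for the true solution. The proof shows that no false solution can create enough dependence.

Equation (3) also gives a way to compute counterfactuals without learning an encoder.

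**Proposition 1.** *Suppose Assumption 1 holds, with $T_0(z),\dots,T_m(z)$ distinct for every $z$. Let $\mathcal E$ be a graph on $\{1,\dots,m\}$ of minimum degree at least $3d+1$ whose edges join commuting perturbations. For almost every density and a.e. $y$, the equations (3), $\{j,k\}\in\mathcal E$, have exactly one solution with all $z_j\ne y$. It is $z_j=T_j^{-1}(y)$.*

Since these equations involve only classifier logits, they can be posed directly on the observations.

### 3.1 Sparse perturbations

From here on, $d\ge2$.

**Definition 2.** A map $T$ *acts on the block* $B\subseteq\{1,\dots,d\}$ if $T(z)_B$ depends only on $z_B$ and $T$ leaves the other coordinates unchanged. It is *$p$-sparse* if it acts on a block of size at most $p$. A family of maps acting on $B$ is *diverse* if the group it generates has a dense orbit in $\mathbb R^B$.

Maps that act on disjoint blocks commute. A learner can therefore meet the condition of Theorem 1 simply by using sparse guesses spread over the coordinates.

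Diversity takes the place of the span and regularity conditions of AHB. On one latent, two shifts with irrational ratio are diverse. So are the noncommuting maps $s\mapsto s+1$ and $s\mapsto 2s$.

#### 3.1.1 One-sparse perturbations

**Assumption 2.** Each perturbation is one-sparse, and the perturbations of each latent are diverse.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. For almost every density, consider any smooth solution of (1) with one-sparse guesses, at most $m-2d+1$ of which act on any one coordinate. This solution identifies the latents up to permutation and elementwise maps. That is, $\hat z_i=h_i(z_{\pi(i)})$ for a permutation $\pi$ and diffeomorphisms $h_i$ of $\mathbb R$.*

The true model belongs to this class of solutions if every latent has three perturbations. It also belongs if two latents have three and the others have two, so that $m=2d+2$. If every latent is perturbed and the perturbations have no fixed points, then $m\ge 2d-1$ is necessary even with pairs (Proposition 2). The elementwise ambiguity is unavoidable, because such a change of coordinates preserves one-sparsity.

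#### 3.1.2 Blockwise and overlapping perturbations

The main block theorems of AHB tell the learner which perturbations share a block. We replace these labels by redundancy.

**Assumption 3.** The perturbations are divided into nonempty groups, each acting on a block of size $p$. Blocks may overlap. Every subfamily that contains at least a fraction $1/(p+1)$ of a group is diverse.

For example, a group may consist of more than $p(p+1)$ generic shifts, conjugated by an unknown diffeomorphism of its block.

**Theorem 3.** *Suppose Assumptions 1 and 3 hold. For almost every density, consider any smooth solution of (1) with $p$-sparse guesses, in which the block of each guess is disjoint from the blocks of at least $2d-1$ others. After a permutation of its coordinates, $\hat z_i$ depends on $z_j$ only if every true block that contains $j$ also contains $i$.*

If the blocks form a partition, we obtain identification up to permutation and blockwise diffeomorphisms. If they are all the cyclically contiguous blocks of length $p\le d/2$, we obtain identification up to permutation and elementwise maps. In both designs, provided there are at least two blocks, the true model is admissible once the groups are large enough.

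### 3.2 Arbitrary analytic latent distributions

The preceding theorems do not cover any density specified in advance, such as a Gaussian. We now fix the density and make the perturbations generic.

**Assumption 4.** Each latent receives $r\ge(2d+1)^2$ one-sparse perturbations. If $T_k$ acts on latent $i$, then $T_k^{-1}$ replaces $z_i$ by $t_k(z_i)$, where
$$t_k(s)=t_k^0(s)+e^{-s^2}q_k(s).$$
Here $t_k^0$ is any real-analytic function with derivative at least $\epsilon>0$. The polynomial $q_k$ has degree less than $4d+4$. Its coefficient vector $\eta_k$ lies in an open ball $H$ on which $t_k'\ge\epsilon/2$.

**Theorem 4.** *Let $\rho$ be any positive real-analytic density, and suppose Assumptions 1 and 4 hold. For a.e. $(\eta_1,\dots,\eta_m)$, consider any smooth solution of (1) in which $a$ is analytic and the guesses are analytic, increasing and one-sparse, with $r$ on each coordinate. This solution satisfies (2) and identifies the latents up to permutation and elementwise maps.*

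The guesses need not have the form in Assumption 4, and the learner is not told which perturbations share a latent. AHB also assume that $a$ is analytic.

## 4 Discussion and limitations

Sparsity plays two roles in these results. It makes perturbations commute, which recovers the pairs, and it then selects the latent coordinates.

The results concern population distributions. We give no sample complexity bound, efficient solver or experiments. We assume injective mixing and full support. A sparse perturbation may depend on the state of its own block, but not on other latents. The smallest valid commutation threshold in Theorem 1(a) lies between $d$ and $2d-1$ for $d\ge2$, and we do not determine it. Theorem 4 uses $O(d^3)$ perturbations in total, which we do not expect to be optimal.

## 5 Appendix

Section 5.1 proves the results above. Section 5.2 gives the lower bounds.

### 5.1 Proofs

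Let $P_k$ be the law of $T_k(Z)$, and let $\Gamma$ be the countable group generated by the $T_k$. Write $U_k=T_k^{-1}$ and $V_k=S_k^{-1}$, with $U_0=V_0=\mathrm{id}$. By Assumption 1, the points $U_0z,\dots,U_mz$ are distinct for a.e. $z$.

The $\nu$-jet $j^\nu u(w)$ is the list of derivatives of $u$ at $w$ of order at most $\nu$. For scalar $u$, it has $N_\nu=\binom{d+\nu}{d}$ entries.

**Lemma 1.** *Let $\Theta\subseteq\mathbb R^d\times\mathbb R^e$ be open, with $e\ge0$. Let $w_1,\dots,w_n:\Theta\to\mathbb R^d$ be smooth maps whose values are pairwise distinct at each point. Let $\Lambda:\mathbb R^{nN_\nu}\to\mathbb R^b$ be linear and onto, and let $F:\Theta\to\mathbb R^b$ be smooth. If $b>e$, then for almost every density and a.e. $y$, there is no $\theta$ with $(y,\theta)\in\Theta$ and*
$$\Lambda\big(j^\nu v(w_1(y,\theta)),\dots,j^\nu v(w_n(y,\theta))\big)=F(y,\theta).\tag{4}$$

*Proof.* Fix $(y,\theta_0)\in\Theta$. By Hermite interpolation, the jets of the functions $z^\alpha e^{-|z|^2}$ at $n$ distinct points span $\mathbb R^{nN_\nu}$. Hence some $b$ of these functions have independent images under $\Lambda$, for all $\theta$ near $\theta_0$.

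Condition on all coefficients $\xi_\alpha$ except these $b$. Near $\theta_0$, equation (4) expresses the remaining coefficients as a smooth function of $\theta$. Its image is null in $\mathbb R^b$ because $e<b$. By a countable cover, for each fixed $y$ the probability that (4) has a solution is zero.

The set of $(\xi,y)$ that admit a solution is the projection of a $\sigma$-compact set, so it is measurable. Fubini's theorem completes the proof. ∎

#### Proof of Theorem 1

Put $\kappa=d$ in case (a) and $\kappa=d+1$ in case (b). Each guess commutes with at least $D=2\kappa-1$ others. Call distinct indices $j,k\in\{0,\dots,m\}$ *adjacent* if one of them is $0$ or their guesses commute.

**Step 1: an identity between densities.** By (1), $S_k$ carries $P_0$ to $P_k$.

In case (b), we must check that $S_k$ is defined. The Borel injection $a$ has a Borel image and a Borel inverse on that image. The laws $a_*P_k$ are mutually absolutely continuous, so the guesses and their inverses preserve the null sets of $a_*P_0$. Intersect the images of $a(\mathbb R^d)$ under the countable group generated by the guesses, and pull the result back by $a$. This gives a conull set on which all $S_k$ are bijections that preserve null sets in both directions.

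For such a map $s$, define its Jacobian by $\mathrm{vol}(sE)=\int_EJ_s$, and write $s^*\rho=(\rho\circ s)J_s$. In case (a), $J_s=|\det Ds|$. The chain rule gives $(st)^*=t^*s^*$, and we have $\rho_k=U_k^*\rho=V_k^*\rho$. For adjacent $j,k$, it follows that
$$(U_kV_j)^*\rho=V_j^*\rho_k=(V_kV_j)^*\rho=(V_jV_k)^*\rho=V_k^*\rho_j=(U_jV_k)^*\rho.\tag{5}$$
This holds everywhere in case (a) and a.e. in case (b). Since $V_j^*\rho_k=\rho_j\,e^{\ell_k\circ V_j}$, it also proves (3).

**Step 2: a typical base point.** Let $\mathcal S=\{\gamma V_j:\gamma\in\Gamma,\ 0\le j\le m\}$, which is countable. For $s,s'\in\mathcal S$, the definition of the Jacobian gives $J_s=J_{s'}$ a.e. on $\{s=s'\}$.

In case (a), all derivatives of $s$ and $s'$ agree a.e. on this set. Indeed, for any smooth scalar $u$, the set $\{u=0,\nabla u\neq0\}$ is a hypersurface and is null. Apply this to the components of $s-s'$ and to all their derivatives.

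Choose $y$ outside these null sets. We also require that (5) and the chain rule for $\gamma V_j$ hold at $y$, and that $U_0V_jy,\dots,U_mV_jy$ are distinct for each $j$. Almost every $y$ qualifies. Put
$$z_j=V_jy,\qquad y_{jk}=U_kz_j,\qquad Y=\{y_{jk}:0\le j,k\le m\}.$$
Here $Y$ is a set, so coinciding points are counted once. Make it a graph by joining $y_{jk}$ to $y_{kj}$ whenever $j,k$ are adjacent and the two points differ. Let $K$ be its number of connected components.

Partition the indices $0,\dots,m$ according to the $\Gamma$-orbit of $z_j$. Call the classes $I_0,I_1,\dots,I_C$, with $0\in I_0$. Choose representatives $j_c\in I_c$, with $j_0=0$.

**Step 3: an upper bound.** We claim that for almost every density, every solution and a.e. $y$,
$$|Y|-K\le\kappa C.\tag{6}$$

Label each $w\in Y$ by the $\nu$-jet at $y$ of $v\circ s+\log J_s$, where $s\in\mathcal S$ satisfies $s(y)=w$. In case (b) take $\nu=0$. In case (a), $\nu$ is chosen below. By Step 2, the label does not depend on the choice of $s$. By (5), it is constant on each component. Write $W_1,\dots,W_K$ for the labels of the components.

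Each $w\in Y$ equals $\psi_w(y)$ for a map $\psi_w=\gamma_wV_{j_{c(w)}}$ with $\gamma_w\in\Gamma$. If $w$ lies in component $i(w)$, then
$$j^\nu\big(v\circ\psi_w+\log J_{\psi_w}\big)(y)=W_{i(w)}.\tag{7}$$
Call the integers $C,K$ and the finite list of triples $(\gamma_w,c(w),i(w))$ a *pattern*. There are countably many possible patterns, and their collection does not depend on the solution. It suffices to exclude each pattern that violates (6).

In case (b), let $\theta$ consist of the points $z_{j_c}$ and the numbers $\log J_{V_{j_c}}(y)$ for $1\le c\le C$, together with the $K$ labels. Equation (7) prescribes $v$ at $|Y|$ distinct points. Both the points and the prescribed values are smooth functions of $(y,\theta)$. The dimension of $\theta$ is $(d+1)C+K<|Y|$, so Lemma 1 applies.

In case (a), let $\theta$ consist of the $(\nu+1)$-jets at $y$ of $V_{j_1},\dots,V_{j_C}$, together with the $K$ labels. Restrict to the open set on which the linear parts are invertible and the points $\psi_w(y)$ are distinct. By composing with the inverse jet of $\psi_w$, equation (7) expresses $j^\nu v(w)$ as a smooth function of $(y,\theta)$. This gives $|Y|N_\nu$ equations in $dCN_{\nu+1}+KN_\nu$ parameters. We have $|Y|>dC+K$ and $N_{\nu+1}/N_\nu\to1$. So Lemma 1 applies for a sufficiently large $\nu$ that depends only on the pattern. This proves (6).

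**Step 4: a lower bound.** If $j,k$ are adjacent and belong to different classes, then $y_{jk}$ and $y_{kj}$ lie in different $\Gamma$-orbits. Thus neither is an isolated vertex. We count such vertices in each orbit.

- In the orbit of $y$, take $y_{0k}$ for $k\notin I_0$. These are $\sum_{c\ge1}|I_c|$ distinct vertices.
- In the orbit of $z_{j_c}$, for $c\ge1$, take $y_{j_ck}$ for all $k\notin I_c$ adjacent to $j_c$. The index $j_c$ has at least $D+1$ neighbours, counting $0$, and at most $|I_c|-1$ of them lie in $I_c$. This gives at least $D+2-|I_c|$ distinct vertices.

In total, at least $(D+2)C$ vertices are not isolated. A component with $n\ge2$ vertices contributes $n-1\ge n/2$ to $|Y|-K$. Therefore
$$|Y|-K\ge\tfrac12(D+2)C=\big(\kappa+\tfrac12\big)C.$$

Together with (6), this forces $C=0$ and then $|Y|=K$. The graph has no edges, so $y_{0k}=y_{k0}$ for every $k$. That is, $U_ky=V_ky$. Hence $S_k=T_k$ a.e., which is (2). In case (a), continuity gives equality everywhere. ∎

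#### Proof of Proposition 1

The points $z_j=U_jy$ solve (3), by (5), and they differ from $y$. Consider any solution, and put $z_0=y$. Write $[w]$ for evaluation of $v$ at $w$. Since $\ell_k=v\circ U_k-v+\log J_{U_k}$, equation (3) equates the linear form
$$R_{jk}=\big([U_jy]-[U_ky]\big)+\big([U_kz_j]-[z_j]\big)+\big([z_k]-[U_jz_k]\big)$$
to a smooth function of $(y,z_j,z_k)$ that does not involve $v$.

Define the classes $I_0,\dots,I_C$ and representatives $j_c$ as before. All evaluation points are $\Gamma$-images of $y,z_{j_1},\dots,z_{j_C}$, and there are countably many patterns of group elements and coincidences. For each pattern, apply Lemma 1 to a maximal independent set of the forms, with $\theta=(z_{j_1},\dots,z_{j_C})$. For almost every density and a.e. $y$, the rank $b$ of the forms must then satisfy $b\le dC$.

For $c\ge1$, suppose that $j_c$ has $n_c$ neighbours in $\mathcal E$ inside its class and $o_c$ outside it. For the inside neighbours $k$, the part of $R_{j_ck}$ supported on the orbit of $y$ is $[U_{j_c}y]-[U_ky]$. These parts are independent over all $c$ and $k$. Thus $b\ge\sum_c n_c$.

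Next, order the classes with $I_0$ first, and keep only the outside neighbours $k$ that lie in a class preceding $I_c$. The form $R_{j_ck}$ involves no later orbit, and its part on the orbit of $z_{j_c}$ is $[U_kz_{j_c}]-[z_{j_c}]$. These forms are independent by block triangularity. One of the orders $I_0,I_1,\dots,I_C$ and $I_0,I_C,\dots,I_1$ keeps at least half of the outside neighbours. Thus $2b\ge\sum_c o_c$.

It follows that $3dC\ge3b\ge(3d+1)C$, so $C=0$ and $b=0$. In each $R_{jk}$, the three positive terms must therefore cancel the three negative terms. No cancellation is possible within a bracket, which leaves two matchings. One gives $z_j=z_k=y$, which is excluded. The other gives $z_j=U_jy$ and $z_k=U_ky$. Every index lies on an edge, so the solution is the true one. ∎

#### Proof of Theorem 2

Each guess commutes with the guesses on other coordinates, of which there are at least $2d-1$. By Theorem 1(a), identity (2) holds.

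Fix a latent $j$. By diversity, some line $M$ parallel to axis $j$ is the closure of an orbit of the perturbations of $j$. By (2), $a(M)$ is the closure of an orbit of the corresponding guesses. An orbit of a group generated by one-sparse maps is a product of subsets of the axes. Hence $a(M)=F_1\times\dots\times F_d$.

This product is homeomorphic to $\mathbb R$. So each $F_i$ is an interval, and exactly one, say $F_{c(j)}$, has more than one point. Each perturbation of $j$ moves some point of $M$, so its guess must act on coordinate $c(j)$.

For $i\ne c(j)$, identity (2) now shows that $a_i$ is invariant under the perturbations of $j$. By diversity and continuity, $a_i$ does not depend on $z_j$. No component of $a$ is constant, so the map $j\mapsto c(j)$ is onto, and is therefore a permutation. ∎

#### Proof of Theorem 3

Again, Theorem 1(a) gives (2). Consider a group of $r$ perturbations acting on $B$. Let $B'$ be the set of coordinates $i$ for which $a_i$ depends on $z_B$.

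If at least $r/(p+1)$ of the corresponding guesses leave coordinate $i$ unchanged, then $a_i$ is invariant under a diverse family, and $i\notin B'$. So each $i\in B'$ lies in the blocks of more than $rp/(p+1)$ of these guesses. Those blocks have total size at most $rp$. Hence $|B'|\le p$.

The invertible matrix $Da(z)$ maps the coordinate subspace $\mathbb R^B$ into $\mathbb R^{B'}$, and thus onto it. It follows that $|B_1\cap\dots\cap B_l|=|B'_1\cap\dots\cap B'_l|$ for any true blocks $B_1,\dots,B_l$. By inclusion–exclusion, a single permutation carries every $B'$ to the corresponding $B$. After this permutation, $\partial a_i/\partial z_j=0$ whenever some block contains $j$ but not $i$. ∎

#### Proof of Theorem 4

Let $\Theta\subseteq\mathbb R^e$ be open. Call a subset of $\Theta\times H$ *thin* if it is covered by countably many sets $\{F=0,\ \nabla_\eta F\ne0\}$, with each $F$ smooth on an open set.

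If $F$ is analytic on $\Theta\times H$ and $F(\theta,\cdot)\not\equiv0$ for every $\theta$, then $\{F=0\}$ is thin. Indeed, at each zero, some derivative $\partial_\eta^\alpha F$ vanishes while its $\eta$-gradient does not.

**Lemma 2.** *Let $E_1,\dots,E_{e+1}$ be thin. For a.e. $(\eta_1,\dots,\eta_{e+1})$, no $\theta$ satisfies $(\theta,\eta_k)\in E_k$ for all $k$.*

*Proof.* The solutions lie in countably many submanifolds of $\Theta\times H^{e+1}$ of codimension $e+1$. These have smaller dimension than $H^{e+1}$, so their projections are null. ∎

Let $G_i$ be the set of perturbations of latent $i$. Let $z[t]$ denote $z$ with coordinate $i$ replaced by $t$. For $k\in G_i$ and $v=\log\rho$,
$$\ell_k(z)=v(z[t_k(z_i)])-v(z)+\log t_k'(z_i).$$
This is analytic in $(z,\eta_k)$. For a set $A$ of perturbations, write $L_A=(\ell_j)_{j\in A}$. Let $\mathbf 1$ be the all-ones vector.

**Step 1: for a.e. $\eta$, if $|A|=2d+1$, then $\mathbf 1$ is never in the range of $DL_A(z)$.** For $k\in G_i$ and $(z,u)\in\mathbb R^{2d}$, consider
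$$\nabla\ell_k(z)\cdot u-1=\sum_{l\ne i}u_l\big(\partial_lv(z[t])-\partial_lv(z)\big)+u_i\Big(t'\,\partial_iv(z[t])-\partial_iv(z)+\frac{t''}{t'}\Big)-1.$$
Here $(t,t',t'')$ is the $2$-jet of $t_k$ at $z_i$. It ranges over an open subset of $\mathbb R^3$ as $\eta_k$ varies.

Suppose the expression vanishes for all $\eta_k$. Its dependence on $t''$ forces $u_i=0$. What remains is an analytic function of $t\in\mathbb R$ that vanishes on an interval but equals $-1$ at $t=z_i$. This is impossible. So the zero set is thin, and Lemma 2 applies with $\theta=(z,u)$.

**Step 2: few perturbations of latent $i$ can satisfy (3) when coordinate $i$ moves.** Fix $A$ with $|A|=2d+1$, and fix $(\eta_j)_{j\in A}$ as in Step 1.

The space $\mathbb R^d$ is a countable union of submanifolds on each of which the restriction of $L_A$ has constant rank. This follows by induction on dimension. On a connected analytic manifold, the rank is maximal outside a set contained in countably many analytic hypersurfaces.

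Hence $L_A(\mathbb R^d)$ is a countable union of submanifolds, and by Step 1 none of them has $\mathbf 1$ as a tangent vector. It is therefore covered by the zero sets of countably many smooth functions $\Phi_n$, each defined on an open set where $\nabla\Phi_n\cdot\mathbf 1\ne0$.

Fix a latent $i$. Let $\Theta$ be the set of $\theta=(y,(z_j)_{j\in A})$ with $(z_j)_i\neq y_i$ for all $j\in A$. Its dimension is $e=d(2d+2)$. For $k\in G_i\setminus A$, define
$$b_k(\theta,\eta_k)=\big(\ell_j(y)+\ell_k(z_j)-\ell_k(y)\big)_{j\in A}.$$
By Hermite interpolation at no more than $2d+2$ points, some direction in $\eta_k$ changes $t_k'(y_i)$ while fixing $t_k(y_i)$ and the $1$-jets of $t_k$ at all the points $(z_j)_i$. The derivative of $b_k$ in this direction is a nonzero multiple of $\mathbf 1$. Thus $\nabla_{\eta_k}(\Phi_n\circ b_k)\ne0$, and the set $\{b_k\in L_A(\mathbb R^d)\}$ is thin.

Lemma 2 and Fubini's theorem give the following for a.e. $\eta$. For all such $A$, all $i$ and all $\theta\in\Theta$,
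$$b_k(\theta,\eta_k)\in L_A(\mathbb R^d)\quad\text{for at most }e\text{ indices }k\in G_i\setminus A.\tag{8}$$
The exceptional sets are $\sigma$-compact, so the use of Fubini's theorem is justified.

**Step 3: at least two perturbations of each latent are recovered.** Let $G'_c$ be the set of indices whose guesses act on coordinate $c$. Say that $j$ *moves* $i$ if $(V_jy)_i-y_i$ is not identically zero.

We claim that if $|G_i\setminus G'_c|>e$, then at most $2d$ members of $G'_c$ move $i$. Otherwise, let $A$ consist of $2d+1$ such members. By analyticity, some $y$ has $(V_jy)_i\ne y_i$ for all $j\in A$. Put $z_j=V_jy$. Each guess $k\in G_i\setminus G'_c$ commutes with all guesses in $A$. So (3) gives $b_k=L_A(V_ky)$, contradicting (8).

For a.e. $\eta$, no $t_j$ is the identity. Then $P_j\ne P_0$, so every $j$ moves some latent. Since $|G'_c|=r>2d^2$, the claim shows that for each $c$ there is a latent $i(c)$ with
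$$|G_{i(c)}\cap G'_c|\ge r-e.$$
As $r\ge2e+1$, this overlap exceeds $r/2$. Hence $c\mapsto i(c)$ is a bijection, and $|G_i\setminus G'_c|>e$ for every $i\ne i(c)$. By the claim, at least $r-e-2d(d-1)\ge2$ members of $G_{i(c)}\cap G'_c$ move only $i(c)$.

Let $j$ be such a member, and write $i=i(c)$. The map $V_j$ preserves orientation, so it is an increasing bijection on each line parallel to axis $i$. Integrating $\rho_j=V_j^*\rho=U_j^*\rho$ along such a line gives
$$\int_{-\infty}^{(V_jy)_i}\rho(y[t])\,dt=\int_{-\infty}^{(U_jy)_i}\rho(y[t])\,dt.$$
These integrals are finite on a.e. line, and $\rho>0$. By continuity, $V_j=U_j$ everywhere.

**Step 4: disentanglement.** Take two indices $j,j'$ from Step 3 for coordinate $c$. For $c'\ne c$, let $\phi$ be the restriction of $a_{c'}$ to a line parallel to axis $i(c)$. It is analytic and invariant under $t_j$ and $t_{j'}$. Suppose it is not constant.

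Any increasing homeomorphism $t\ne\mathrm{id}$ that preserves $\phi$ has no fixed point. Otherwise some forward or backward orbit would be infinite and bounded, and $\phi$ would be constant on it.

In particular, $t_j$ has no fixed point, so every value of $\phi$ is attained between $0$ and $t_j(0)$. The maximizers of $\phi$ therefore form a closed discrete set that is unbounded in both directions. The maps $t_j,t_{j'}$ shift this ordered set by nonzero integers $n,n'$. Then $t_j^{n'}\circ t_{j'}^{-n}$ preserves $\phi$ and has a fixed point, so $t_j^{n'}=t_{j'}^{n}$.

This relation holds only for a null set of $\eta$, because $t_j^{n'}(0)$ is strictly monotone in the constant coefficient of $q_j$. We discard these countably many null sets in advance.

Thus $z_{i(c)}$ affects only $a_c$, so $a$ is elementwise up to permutation. Finally, $S_k$ and $T_k$ are now both coordinatewise increasing maps that carry $P_0$ to $P_k$. Such a map is determined by the one-dimensional marginals. Hence $S_k=T_k$ for every $k$. ∎

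### 5.2 Lower bounds

**Proposition 2.** *Let $d\ge2$.*

*(i) Suppose the perturbations are one-sparse, and two latents each receive a single perturbation without fixed points. For every density, there is a smooth solution of (2) with the true perturbations as guesses that is not elementwise up to permutation.*

*(ii) Theorem 1(a) is false with $d-1$ in place of $2d-1$.*

*(iii) For any finite set of shifts, some positive smooth density admits a smooth solution of (1) with the true shifts as guesses that is not elementwise up to permutation.*

*Proof.* (i) A smooth diffeomorphism of $\mathbb R$ without fixed points is smoothly conjugate to the unit shift. After an elementwise change of coordinates, we may assume that the two perturbations add $e_1$ and $e_2$. The map $a(z)=z+\sin(2\pi z_1)e_2$ then commutes with every perturbation.

(ii) Take $m=d$ and $T_k(z)=z+ke_1$. Let $B$ be the closed ball of radius $1/3$ about the origin. Its translates by multiples of $e_1$ are disjoint. We can therefore choose $v_0$ so that, at $\xi=0$,
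$$L:=(\ell_1,\dots,\ell_{d-1})=(z_1^2+z_2^2,z_3,\dots,z_d)\quad\text{on }B.$$
Choose a smooth $\chi$ that equals $1$ at $L(e_1/10)$ and vanishes near $L(\partial B)$. Using the generalized cross product, define a vector field on $B$ by
$$w=\chi(L)\,\rho^{-1}\,\nabla\ell_1\times\dots\times\nabla\ell_{d-1}.$$
For sufficiently small weights and every $\xi$, this field is nonzero at $e_1/10$ and vanishes near $\partial B$. Extend it by zero.

The cross product is divergence-free and orthogonal to each $\nabla\ell_k$. So $\operatorname{div}(\rho_kw)=0$ for $0\le k\le d-1$. A short flow of $w$ gives a diffeomorphism $\varphi\ne\mathrm{id}$ that preserves $P_0,\dots,P_{d-1}$. With $a=\mathrm{id}$, the guesses $T'_k=(T_1\varphi)^k$ commute and satisfy (1), but they violate (2).

(iii) Choose $\log\rho$ to be affine on a ball that contains $B$ and all the sets $B-\delta_k$. Every $\ell_k$ is then constant on $B$. For a nonzero bump function $\chi$ supported in the interior of $B$, the flow of $\rho^{-1}(\partial_2\chi,-\partial_1\chi,0,\dots,0)$ preserves every $P_k$. A short flow gives a solution $a\neq\mathrm{id}$ that equals the identity outside $B$. Such a map cannot be elementwise up to permutation. ∎
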